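# A Short Proof of Weak and Strong Uniform Consistency for Kernel Regression Estimates

Claude

*Autonomous unpublished manuscript*

**Summary.** We give an elementary proof of the theorems of Mack and Silverman (1982) on the uniform convergence of kernel regression estimates, over a bounded interval on which the design density is bounded away from zero. As in their work, the kernel is integrable and of bounded variation, the response satisfies moment conditions of order $s\ge2$, and the admissible bandwidths depend on $s$. The proof rests on one bound for the supremum of a product of independent random functions. It needs no truncated estimate, covering argument or strong approximation. Two provisos concerning the bias are missing from the 1982 statements. For consistency we take the design density to be bounded or the kernel to be $o(1/|u|)$. For the rate, which also requires their smoothness and symmetry conditions, we take the kernel to have a finite absolute second moment. Examples show that the statements are false if these provisos are dropped.

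## I. Introduction

Consider independent copies $(X_j,Y_j)$ of a pair $(X,Y)$ with density $f$. Write $g$ for the density of $X$ and $h(x)=\int yf(x,y)\,dy$, so that $r=h/g$ is the regression function. Given a kernel $\delta$ and bandwidths $b_n\to0$, the estimate of Nadaraya (1964) and Watson (1964) is $r_n=h_n/g_n$, where

$$
h_n(x)=\frac1{nb_n}\sum_{j=1}^nY_j\,\delta\Big(\frac{x-X_j}{b_n}\Big),\qquad
g_n(x)=\frac1{nb_n}\sum_{j=1}^n\delta\Big(\frac{x-X_j}{b_n}\Big).
$$

Mack and Silverman (1982) studied the uniform convergence of $r_n$, and the rate $\{\log(1/b_n)/nb_n\}^{1/2}$, for unbounded $Y$ and for kernels that need be neither Lipschitz nor compactly supported. They truncate $Y$, pass to a Brownian bridge by the theorem of Tusnády (1977), and bound the modulus of continuity of the resulting Gaussian process. For $g_n$ they rely on Silverman (1978).

Härdle, Janssen and Serfling (1988) obtained strong uniform rates for a general class of conditional functionals. Einmahl and Mason (2000, 2005) used Talagrand's inequality and entropy bounds to obtain exact constants and uniformity in the bandwidth, for compactly supported kernels. The usual elementary route is that followed by Hansen (2008), for dependent data and Lipschitz kernels. One truncates, bounds the resulting error and its mean, applies an exponential inequality on a grid, and controls the estimate between grid points. This route can be adapted to kernels of bounded variation, but it then needs brackets for the summands and estimates of their means and variances. Recently, Portier (2026) gave an elementary inequality for bounded function classes, by symmetrization and shatter coefficients, and applied it to density estimates with piecewise monotone kernels.

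In this paper those steps are replaced by a single observation: for independent nonnegative random functions with mean at most one, the expected total variation of the product is at most the sum of the expected total variations. We apply it to factors $1+w+w^2$, where $w$ is a multiple of a centred summand of $h_n$. The variation of the kernel then takes care of the supremum. Since the factors are quadratic, their expectations involve only two moments, and the estimate need not be truncated. Apart from this we use Markov's inequality, the Borel–Cantelli lemma and the strong law of large numbers.

The ingredients have earlier sources. The telescoping identity in Proposition 1 is the one commonly used to bound the $L^1$ distance between product densities. Bounding a supremum by a value at one point and an expected variation is in the spirit of the upcrossing bound of Davies (1977). The inequality $e^w\le1+w+w^2$ for $|w|\le1$ is classical, and Catoni (2012) uses products of similar quadratics to obtain exponential bounds from two moments. The treatment of the bias is standard. We know of no earlier proof that combines these ideas as below.

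Section II treats the random error. Section III treats the bias, proves the two theorems, and compares their hypotheses with the original ones.

## II. Some Preliminaries

Since $h=rg$, we have

$$
r_n-r=\frac{(h_n-h)-r\,(g_n-g)}{g_n}. \tag{1}
$$

As $g_n$ is the case $Y\equiv1$ of $h_n$, one bound for the random error will serve for both. We obtain it in two steps:

(i) a maximal inequality for products;

(ii) its application to $h_n-Eh_n$.

In this section $J$ is a compact interval and $(X,Y)$ need not have a density. Integrals without limits are over the real line, and "w.p.1" means with probability one. The kernel satisfies

**(C1)** $\delta$ is right-continuous, has finite total variation $V$, and is integrable, with $\int\delta=1$.

Such a kernel tends to zero at infinity, so $|\delta|\le V$.

**Proposition 1.** *Let $Z_1,\dots,Z_n$ be i.i.d. nonnegative random functions on $J$ with right-continuous paths. Suppose that $EZ_1(x)\le c$ for all $x\in J$, where $c\ge1$, and that the total variation of $Z_1$ has expectation at most $v$. Then*

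$$
E\sup_{x\in J}\prod_{j=1}^nZ_j(x)\le(1+nv)\,c^n .
$$

*Proof.* Let $Q=\prod_jZ_j$. Changing one factor at a time gives

$$
Q(x')-Q(x)=\sum_{j=1}^n\Big\{\prod_{i<j}Z_i(x')\Big\}\{Z_j(x')-Z_j(x)\}\Big\{\prod_{i>j}Z_i(x)\Big\}.
$$

The $n$ factors of each term are independent, so

$$
E|Q(x')-Q(x)|\le nc^{n}\,E|Z_1(x')-Z_1(x)|.
$$

Hence, for any points $x_0<\dots<x_m$ of $J$,

$$
E\max_kQ(x_k)\le EQ(x_0)+\sum_{k=1}^mE|Q(x_k)-Q(x_{k-1})|\le c^n+nc^nv .
$$

Let these finite sets increase to the set consisting of the endpoints and the rational points of $J$. Right-continuity and monotone convergence give the result. ∎

**Proposition 2.** *Suppose that* (C1) *holds, that $E|Y|^s<\infty$ for some $s\ge2$, and that for some constant $K$ and all large $n$*

$$
\sup_{x\in J}E\Big[Y^2\delta^2\Big(\frac{x-X}{b_n}\Big)\Big]\le Kb_n. \tag{2}
$$

*Then*

$$
\sup_J|h_n-Eh_n|=O\bigg(\Big(\frac{\log n}{nb_n}\Big)^{1/2}+\frac{n^{1/s}\log n}{nb_n}\bigg)\quad\text{w.p.1.} \tag{3}
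$$

*Proof.* Put

$$
\xi_j(x)=Y_j\,\delta\Big(\frac{x-X_j}{b_n}\Big)-E\Big[Y\delta\Big(\frac{x-X}{b_n}\Big)\Big],\qquad A_j=V\,(|Y_j|+E|Y|).
$$

The function $\xi_j$ is right-continuous. Both $\sup|\xi_j|$ and the total variation of $\xi_j$ are at most $A_j$, which does not depend on $n$. With $L=1+EA_1^s$, set

$$
\lambda=\lambda_n=\min\Big\{\Big(\frac{\log n}{nb_n}\Big)^{1/2},\,(Ln)^{-1/s}\Big\}\le1,
\qquad Z_j=1+\lambda\xi_j+\lambda^2\xi_j^2>0 .
$$

By (2), for large $n$ we have $EZ_j(x)\le1+K\lambda^2b_n\le\exp(K\lambda^2b_n)$. The total variation of $Z_j$ is at most $A_j+2A_j^2$, whose mean $v$ is finite and independent of $n$. Proposition 1 and Markov's inequality give

$$
P\Big\{\sup_J\prod_{j=1}^nZ_j>n^3\exp(Kn\lambda^2b_n)\Big\}\le\frac{1+nv}{n^3}. \tag{4}
$$

These probabilities are summable, so w.p.1 only finitely many of the events occur.

By the strong law, w.p.1 for all large $n$,

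$$
\max_{j\le n}A_j^s\le\sum_{j\le n}A_j^s\le Ln ,
$$

and then $|\lambda\xi_j(x)|\le1$ for all $j\le n$ and all $x$. For $|w|\le1$ the exponential series gives $e^w\le1+w+w^2$. Thus w.p.1, for all large $n$ and all $x\in J$,

$$
\exp\Big(\lambda\sum_{j=1}^n\xi_j(x)\Big)\le\prod_{j=1}^nZ_j(x)\le n^3\exp(Kn\lambda^2b_n).
$$

Taking logarithms and dividing by $nb_n\lambda$, we obtain

$$
\sup_J\,(h_n-Eh_n)\le K\lambda+\frac{3\log n}{nb_n\lambda}
\le(K+3)\Big(\frac{\log n}{nb_n}\Big)^{1/2}+\frac{3(Ln)^{1/s}\log n}{nb_n}.
$$

Replacing $Y$ by $-Y$ gives the same bound for $Eh_n-h_n$. ∎

## III. Main Results

From now on $J$ is a bounded interval on which $g$ is bounded away from zero, and

$$
\theta_n=\Big(\frac{\log(1/b_n)}{nb_n}\Big)^{1/2},\qquad
\beta_n=\int\min(1,b_n^2u^2)\,|\delta(u)|\,du .
$$

We use two further conditions.

**(C2)** (a) For some $s\ge2$, $E|Y|^s<\infty$ and $M=\sup_x\int|y|^sf(x,y)\,dy<\infty$;

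(b) $g$ and $h$ are continuous.

**(C3)** Either $g$ is bounded, or $u\delta(u)\to0$ as $|u|\to\infty$.

By (b) we may replace $J$ by its closure. By (a), $h$ is integrable and $|h|\le g+M$, so $h$ is bounded whenever $g$ is. Writing $T_n\phi(x)=\int\delta(u)\phi(x-b_nu)\,du$, we have $Eg_n=T_ng$ and $Eh_n=T_nh$. The bias is covered by two familiar lemmas, the first of which goes back to Bochner (see Parzen (1962)).

**Lemma 1.** *Let $\delta$ be bounded and integrable, and let $\phi$ be continuous and integrable. If $\phi$ is bounded, or if $u\delta(u)\to0$ as $|u|\to\infty$, then $T_n\phi\to\phi\int\delta$ uniformly on $J$.*

*Proof.* Split $\int\delta(u)\{\phi(x-b_nu)-\phi(x)\}\,du$ at $|u|=\varepsilon/b_n$. By continuity, the inner part is small for small $\varepsilon$, uniformly in $n$ and $x\in J$. Now fix $\varepsilon$. In the outer part, the term containing $\phi(x)$ tends to zero uniformly on $J$, since $\delta$ is integrable. The other term is bounded by each of

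$$
\sup|\phi|\int_{|u|>\varepsilon/b_n}|\delta|\qquad\text{and}\qquad
\varepsilon^{-1}\sup_{|u|>\varepsilon/b_n}|u\delta(u)|\int|\phi| ,
$$

and one of these tends to zero. ∎

**Lemma 2.** *Let $\delta$ satisfy* (C1) *and $\delta(u)=\delta(-u)$ a.e. If $\phi$ is integrable and has a bounded second derivative, then $\phi$ is bounded and $\sup|T_n\phi-\phi|=O(\beta_n)$.*

*Proof.* Let $\Delta(x,t)=\phi(x+t)+\phi(x-t)-2\phi(x)$, so that $|\Delta(x,t)|\le t^2\sup|\phi''|$. Integration over $0\le t\le1$ shows that $2|\phi(x)|\le\int|\phi|+\sup|\phi''|$. Thus $\phi$ is bounded, and $|\Delta(x,t)|\le C\min(1,t^2)$ for a constant $C$. By symmetry, $T_n\phi(x)-\phi(x)=\frac12\int\delta(u)\Delta(x,b_nu)\,du$, which is at most $C\beta_n/2$ in absolute value. ∎

**Theorem A.** *Assume* (C1), (C2) *and* (C3). *If $b_n\to0$ and $n^{1-1/s}b_n/\log n\to\infty$, then*

$$
\sup_J|r_n-r|\to0\quad\text{w.p.1.}
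$$

**Theorem B.** *Assume* (C1), *and* (C2) *with $s>2$. Let $\delta(u)=\delta(-u)$ a.e., and let $g$ and $h$ have bounded second derivatives. Suppose that $b_n\to0$, $\liminf n^{1-2/s}b_n/\log n>0$ and $b_n^2=O(\theta_n)$. Then*

$$
\sup_J|r_n-r|=O(\theta_n+\beta_n)\quad\text{w.p.1.} \tag{5}
$$

*In particular, if $\int u^2|\delta(u)|\,du<\infty$, then*

$$
\theta_n^{-1}\sup_J|r_n-r|=O(1)\quad\text{w.p.1,} \tag{6}
$$

*and therefore also in probability.*

*Proof of Theorem A.* Since $y^2\le1+|y|^s$ and $|\delta|\le V$,

$$
E\Big[(1+Y^2)\,\delta^2\Big(\frac{x-X}{b_n}\Big)\Big]\le Vb_n\int|\delta(u)|\,\{2g(x-b_nu)+M\}\,du .
$$

By Lemma 1, applied to $|\delta|$ and $g$, the right side is $O(b_n)$ uniformly on $J$. So (2) holds both for $Y$ and for the constant $1$, and the bound (3) applies to both $h_n$ and $g_n$. It tends to zero by the bandwidth condition. Lemma 1 also gives $Eh_n\to h$ and $Eg_n\to g$ uniformly on $J$. Hence, w.p.1, $h_n\to h$ and $g_n\to g$ uniformly on $J$, and $g_n$ is eventually bounded away from zero there. As $r$ is bounded on $J$, the result follows from (1). ∎

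*Proof of Theorem B.* By Lemma 2, $g$ is bounded, so the preceding proof applies. The ratio of the second term in (3) to the first is $\{\log n/(n^{1-2/s}b_n)\}^{1/2}$, which is bounded. The condition $b_n^2=O(\theta_n)$ says that $nb_n^5=O(\log(1/b_n))$. Hence $n\le b_n^{-6}$ for large $n$, that is, $\log n\le6\log(1/b_n)$. The random errors of $h_n$ and $g_n$ are therefore $O(\theta_n)$ w.p.1, uniformly on $J$. Their biases are $O(\beta_n)$ by Lemma 2, and (1) gives (5). Finally, $\beta_n\le b_n^2\int u^2|\delta(u)|\,du$, which gives (6). ∎

The last proof also works if $g$ is bounded and $g''$ and $h''$ are bounded only on a neighbourhood of the closure of $J$, since the bound on $\Delta(x,t)$ is needed only for $x\in J$.

We now compare hypotheses. Mack and Silverman assume (C2), part (b) being a standing assumption of their Sect. II. With the usual normalization $\int\delta=1$, their kernel conditions imply (C1). For some $\eta<1-1/s$, they require $n^\eta b_n\to\infty$ in Theorem A, and $n^{2\eta-1}b_n\to\infty$ and $b_n^2=o(\theta_n)$ in Theorem B. These imply our bandwidth conditions. We do not need their assumptions that $f$ is continuous, that $\delta$ is uniformly continuous, that $\int|u\log|u||^{1/2}|d\delta(u)|<\infty$, or that some power of $b_n$ is summable. In particular, (5) holds under the printed hypotheses of their Theorem B.

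There remain (C3) and the second moment of $\delta$. Neither appears in their theorems, but both are implicit in their proofs. Their Lemma 1 takes $g$ to be uniformly continuous, hence bounded, and their Taylor expansion of the bias requires the second moment. The following examples, which play no part in the proofs above, show that neither proviso can be omitted. In both, $b_n=n^{-1/4}$, $J=[-\frac12,\frac12]$, and $N$ is standard normal and independent of $X$.

*Example 1.* Let $X$ be standard normal, $Y=X^2+N$ and $\delta(u)=1/\{\pi(1+u^2)\}$. All printed hypotheses of their Theorem B hold, with $s=4$ and $\eta=0.7$. Here $r(0)=0$, and

$$
Eh_n(0)=\frac{b_n}\pi\int\frac{t^2}{b_n^2+t^2}\,g(t)\,dt\sim\frac{b_n}\pi .
$$

By the proof of Theorem B, w.p.1 we have $h_n(0)-Eh_n(0)=O(\theta_n)=o(b_n)$ and $g_n(0)\to g(0)$. Thus $r_n(0)\sim b_n/\{\pi g(0)\}$ w.p.1, and (6) fails, even in probability.

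*Example 2.* Let $\Lambda(u)=\max(0,1-|u|)$, and put

$$
g(t)=\tfrac12\sum_{k\ge0}32^k\Lambda\big(64^k(t-k)\big),\qquad
\delta(u)=\kappa\sum_{k\ge0}16^{-k}\Lambda\big(|u|-k\,64^k\big),\qquad
Y=\frac{1+N}{1+g(X)},
$$

where $\kappa$ makes $\int\delta=1$. The kernel is Lipschitz and of bounded variation, and its $k$th term contributes $O(k2^{-k})$ to $\int|u\log|u||^{1/2}|d\delta(u)|$. The functions $f$, $g$ and $h=g/(1+g)$ are continuous, $g\ge\frac14$ on $J$, and $\int y^2f\,dy=2g/(1+g)^2$ is bounded. So all printed hypotheses of their Theorem A hold, with $s=2$ and $\eta=0.4$.

Take $n=64^{4k}$, so that $b_n=64^{-k}$. The event $|X-k|\le b_n/2$ has probability at least $2^{-k}/4$, and on it $\delta(-X/b_n)\ge\kappa16^{-k}/2$. By Chebyshev's inequality, with probability tending to one, at least $n2^{-k}/8$ observations fall in this event, and then $g_n(0)\ge\kappa2^k/16$. On the other hand, $E|h_n(0)|\le\sup_x\int|y|f(x,y)\,dy\le2$. Hence $r_n(0)\to0$ in probability along this subsequence, although $r(0)=\frac23$.

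For bandwidths $b_n=n^{-\alpha}$, and under the remaining hypotheses, Theorem A applies when $0<\alpha<1-1/s$, and Theorem B when $\frac15\le\alpha<1-2/s$. The cost of the method is that (3) contains $\log n$ in place of $\log(1/b_n)$. The two have the same order under the hypotheses of Theorem B. For bandwidths decreasing more slowly than every power of $n$, however, (3) is weaker than the intermediate Proposition 4 of Mack and Silverman. Nor does the method give the exact constants of Einmahl and Mason (2000).
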